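\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{How long the Frequency Theorem survives sampling\\ of the multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a mean-square stable discrete-time linear system with multiplicative noise, deterministic controls and an indefinite quadratic functional. A strict frequency inequality guarantees an optimal control. We ask up to which control horizon this remains true when the expectation is replaced by an average over $N$ simulated noise paths. Let the system matrices be generic, and let the noise be i.i.d.\ and unbounded, with a bounded density and finite moments. We show that the first horizon without a unique optimal control, divided by $N^{\alpha-1}$, converges to an exponential law if the free motion from every nonzero state can have negative cost, and to infinity otherwise. Here $2\alpha$ is the order at which moment stability is lost. The rate of the limit law is expressed through the inverse of the frequency matrix. For single-input systems in the first case whose frequency function has its only minimum, a nondegenerate one, at zero frequency, we also find the exact asymptotics of the sampled margin on shorter polynomial horizons, apart from at most two boundary exponents. Finally, multiplying the simulated matrices in the reverse order removes the restriction on the horizon.
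\end{abstract}

\section{Introduction}
The Frequency Theorem goes back to Yakubovich \cite{Yak} and, in discrete time, to Szeg\H{o} and Kalman \cite{SK}. It reduces the solvability of an indefinite linear-quadratic problem to a matrix inequality in the frequency domain. Dokuchaev \cite{Dok} obtained a version for It\^o equations with state-dependent noise and deterministic controls. Nalitolela and Dokuchaev \cite{ND} treated discrete time.

A deterministic control is the same for all realizations of the noise. It can therefore be sought by simulation: one draws $N$ noise paths and minimizes the average cost. Does this sampled problem inherit its solvability from the frequency inequality? The question does not seem to have been asked.

Melnikov and Milz \cite{MM} proved rates $N^{-1/2}$ for sampled control problems on a fixed time interval with bounded states. Bartl and Mendelson \cite{BM} studied the effect of heavy tails on sampling in convex problems. Jirak, Minsker, Shen and Wahl \cite{JMSW} bounded the norm of a sum of independent heavy-tailed matrices. Applied to the Hessian, such inequalities give sufficient sample sizes, but neither a converse nor a limit law.

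We show that, for generic systems with, for example, Gaussian noise and a nonzero negative semidefinite state weight, the sampled problem breaks down at a horizon of order $N^{\alpha-1}$, and we find the limit law (Theorem \ref{main}). The exponent depends on higher moments of the noise, which the frequency inequality does not see. For a class of single-input systems we also determine the error of the sampled margin before the breakdown (Theorem \ref{phases}). There are up to three regimes. In one of them the error has order $(\log N/N)^{2/3}$, which no estimate through the norm can give, since a single entry of the Hessian already fluctuates by $N^{-1/2}$.

The heavy tails responsible for these effects were discovered by Kesten \cite{Kes}; see also Goldie \cite{Gol}. We use them in the form proved by Guivarc'h and Le Page \cite{GL}. That a few large entries govern the extreme eigenvalues of a heavy-tailed matrix is known from \cite{Sos}, and from \cite{BCHJ} for dependent entries. The telescoping over clusters of large values follows \cite{BS,MW}. The white-noise regime rests on a theorem of McKean \cite{McK}, and the passage to a continuous operator by summation by parts is in the spirit of \cite{RRV}.

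\section{Problem Statement}
Let $\xi_t$, $t\in\mathbb Z$, be i.i.d.\ with mean $0$, variance $1$ and finite moments of all orders. The problem of \cite{ND} is to minimize
\[
\Phi(u)=\sum_{t\ge0}\E F(x_t,u_t),\qquad F(x,u)=x^\top Gx+2x^\top\gamma u+u^\top\Gamma u,
\]
over the set $\U$ of deterministic square summable sequences $u_t\in\mathbb R^m$, $t\ge0$, subject to
\begin{equation}\label{sys}
x_{t+1}=M_tx_t+bu_t,\qquad M_t=A+\xi_{t+1}C,\qquad x_0=a\in\mathbb R^n .
\end{equation}
All matrices are real, $G$ and $\Gamma$ are symmetric, and $a$ is square integrable and independent of the noise. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the $\ell^2$, $L^2$ and operator norms. The constants $c>0$ and $\vartheta\in(0,1)$ may change from line to line. Put
\[
P_{t,s}=M_tM_{t-1}\cdots M_{s+1},\quad P_{t,t}=I,\qquad h(p)=\lim_{k\to\infty}\big(\E|P_{k,0}|^{2p}\big)^{1/k}.
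\]
The function $h$ is log-convex. We assume throughout that $h(1)<1$, which is mean-square stability. Then $A$ has spectral radius less than $1$, and the equations $H=A^\top HA+\Theta$, $\Theta=G+C^\top HC$ have a unique solution. With $g(z)=(zI-A)^{-1}$, define the frequency matrix and its margin by
\[
\Pi(z)=b^\top g(z)^*\Theta g(z)b+b^\top g(z)^*\gamma+\gamma^\top g(z)b+\Gamma,\qquad
\lambda_0=\min_{|z|=1}\lambda_{\min}(\Pi(z)).
\]
By \cite{ND}, an optimal control can exist only if $\lambda_0\ge0$, and a unique one exists if $\lambda_0>0$.

Take $N$ independent copies of $(a,\xi)$, marked by a superscript $i$. The \emph{sampled problem} is to minimize
\[
\Phi_N(u)=\frac1N\sum_{i=1}^N\sum_{t\ge0}F(x^i_t,u_t)\quad\text{over}\quad \U_T=\{u\in\U:\ u_t=0\text{ for }t\ge T\}.
\]
Let $\lambda_{N,T}$ be the least eigenvalue of the quadratic part of $\Phi_N$ on $\U_T$. There is a unique optimal control exactly when $\lambda_{N,T}>0$, and the infimum is $-\infty$ when $\lambda_{N,T}<0$. The margin $\lambda_{N,T}$ is nonincreasing in $T$. We study the breakdown horizon
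\[
T_N=\inf\{T\ge1:\ \lambda_{N,T}\le0\}.
\]

\section{Main Results}
\begin{condition}\label{gen}
The variable $\xi_0$ is unbounded and has a bounded density, $b\ne0$ and $G\ne0$. The matrices $A$ and $C$ are invertible, $A^{-1}C$ has distinct eigenvalues, and $A^{-1}C$ and $CA^{-1}$ have no common invariant subspace other than $\{0\}$ and $\mathbb C^n$.
\end{condition}
The pairs $(A,C)$ allowed here form an open dense set. Under this condition $h(p)\ge\E|\det M_0|^{2p/n}\to\infty$ as $p\to\infty$. Hence there is a unique $\alpha>1$ with
\[
h(\alpha)=1,
\]
and $h<1$ on $(0,\alpha)$. The cost of the free motion along one noise path is given by the matrix
\begin{equation}\label{X}
X_t=\sum_{j\ge t}P_{j,t}^\top GP_{j,t}=G+M_{t+1}^\top X_{t+1}M_{t+1},\qquad \E X_t=H .
\end{equation}
\begin{condition}\label{neg}
$\PP(x^\top X_0x<0)>0$ for every $x\ne0$.
\end{condition}
Given Condition \ref{gen}, this holds for instance if $G\le0$. Indeed, the vectors with $x^\top X_0x=0$ a.s.\ then form a proper subspace invariant under $A$ and $C$.

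Large values of $X_0$ are close to matrices of rank one. Let $\nu$ be the finite measure on the unit sphere that describes the negative ones; it is defined in Lemma \ref{tail}. For a unit vector $v$, consider the adjoint system $p_{j+1}=M_{-j}^\top p_j$, $p_0=v$. For $\lambda<\lambda_0$ and $l=0,1$ put
\[
\hat w_l(z)=\sum_{j\ge l}b^\top p_jz^j,\qquad
J_l=\frac1{2\pi}\int_{-\pi}^{\pi}\hat w_l(e^{i\omega})^*\big(\Pi(e^{i\omega})-\lambda I\big)^{-1}\hat w_l(e^{i\omega})\,d\omega,
\]
\begin{equation}\label{rate}
\Lambda(\lambda)=\int\E\big(J_0^\alpha-J_1^\alpha\big)\,\nu(dv).
\end{equation}

\begin{theorem}\label{main}
Let Condition \ref{gen} hold.
\begin{enumerate}[i)]
\item If $\lambda<\lambda_0$, $N\to\infty$ and $T/N^{\alpha-1}\to\tau\in(0,\infty)$, then $\PP(\lambda_{N,T}>\lambda)\to e^{-\tau\Lambda(\lambda)}$.
\item The function $\Lambda$ is finite and continuous on $(-\infty,\lambda_0)$. It is positive if Condition \ref{neg} holds, and zero otherwise.
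\end{enumerate}
In particular, let $\lambda_0>0$. Then $T_N/N^{\alpha-1}$ converges in law to the exponential distribution with rate $\Lambda(0)$ if Condition \ref{neg} holds, and to infinity in probability otherwise.
\end{theorem}

For example, take $n=m=1$, Gaussian noise, $A=C^2=1/2$, $b=1$, $G=-1$ and $\gamma=0$. Then $\lambda_0=\Gamma-12$, $h(1)=3/4$ and $h(2)=25/16$, so $\alpha<2$. However large $\Gamma$ is, the number of paths must grow like $T^{1/(\alpha-1)}$, faster than the number of unknowns.

The next theorem describes shorter horizons. For $m=1$ let $\bar x_{t+1}=\sum_{s\le t}P_{t,s}b$ be the stationary response to $u\equiv1$, and put
\[
\Lambda_*=\int\E\big(|v^\top\bar x_1|^{2\alpha}-|v^\top(\bar x_1-b)|^{2\alpha}\big)\nu(dv),\qquad
\sigma^2=\lim_{L\to\infty}\frac1L\mathbf{Var}\sum_{t=1}^LF(\bar x_t,1),
\]
the latter only when $\alpha>2$.

\begin{theorem}\label{phases}
Let Conditions \ref{gen} and \ref{neg} hold and $m=1$. Suppose that $\Pi$ attains its minimum on the unit circle only at $z=1$, with $\Pi(e^{i\omega})-\lambda_0\sim d\omega^2$, $d>0$. Let $T=\lfloor N^\theta\rfloor$ and $N\to\infty$.
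\begin{enumerate}[i)]
\item If $0<\theta<\min\{\frac13,\frac{\alpha-1}{\alpha+1}\}$, then $T^2(\lambda_{N,T}-\lambda_0)\to\pi^2d$ in probability.
\item If $\frac13<\theta<\frac{2\alpha}3-1$, then $\sigma>0$ and, in probability,
\[
\Big(\frac N{\log N}\Big)^{2/3}(\lambda_0-\lambda_{N,T})\to d^{-1/3}\Big(\frac{(3\theta-1)\sigma^2}8\Big)^{2/3}.
\]
\item If $\max\{\frac{\alpha-1}{\alpha+1},\frac{2\alpha}3-1\}<\theta<\alpha-1$, then $\Lambda_*>0$ and, for every $\kappa>0$,
\[
\PP\big(\lambda_0-\lambda_{N,T}<\kappa\,(NT)^{2/\alpha}N^{-2}\big)\to\exp\big(-\Lambda_*(4d\kappa)^{-\alpha/2}\big).
\]
\end{enumerate}
\end{theorem}
These ranges cover $(0,\alpha-1)$ except for at most two points. The second one is nonempty exactly when $\alpha>2$.

\subsection{Proof of Theorem \ref{main}}
Let $D=(D_{t,s})_{t,s\in\mathbb Z}$ be a symmetric matrix with $m\times m$ blocks. It is determined by the sequences $D_t=(D_{t,t-j})_{j\ge0}$, which we call its \emph{rows}. We use the norms
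\[
|D_t|_*^2=\sum_{j\ge0}(1+j)^4|D_{t,t-j}|^2,\qquad \|D\|_1=\sum_t|D_t|_* .
\]
Summing over the diagonals gives
\begin{equation}\label{schur}
\|D\|\le4\sup_t|D_t|_* .
\end{equation}
Controls are extended by zero to $t<0$, so on $\U_T$ only the rows $0\le t<T$ matter. We shall also use Rosenthal's inequality \cite{Pin}: for independent centered $Y_i$ in a Hilbert space and $p\ge2$,
\begin{equation}\label{ros}
\E\Big|\sum Y_i\Big|^p\le c_p\Big(\sum\E|Y_i|^p+\Big(\sum\E|Y_i|^2\Big)^{p/2}\Big).
\end{equation}

\begin{lemma}\label{hess}
The quadratic part of $\Phi_N$ is $(u,\bar Ku)$, where $\bar K=N^{-1}\sum_iK^i$ and
\[
K_{t,t}=b^\top X_tb+\Gamma,\qquad K_{t,s}=b^\top X_tP_{t,s}b+\gamma^\top P_{t-1,s}b\quad(t>s).
\]
The mean $R=\E K$ is the block Toeplitz matrix with symbol $\Pi$. Moreover,
\begin{equation}\label{W}
|K_t|_*\le(1+|X_t|)W_t,\qquad W_t=c\sum_{j\ge0}(1+j)^2\big(|P_{t,t-j}|+|P_{t-1,t-1-j}|\big).
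\end{equation}
The matrix $X_t$ is independent of $(M_s)_{s\le t}$, and so of $W_t$. If $p\ge1$ and $h(p)<1$, then $X_t\in L^p$ and $W_t\in L^{2p}$.
\end{lemma}
\begin{proof}
For $a=0$ we have $x_{j+1}=\sum_{s\le j}P_{j,s}bu_s$. Substitution, with $P_{j,s}=P_{j,t}P_{t,s}$, gives $K$ and then \eqref{W}. Taking expectations replaces $X_t$ by $H=\sum_j(A^\top)^j\Theta A^j$ and $P_{t,s}$ by $A^{t-s}$. This is the matrix of the noiseless problem with state weight $\Theta$, whose symbol is $\Pi$ by Parseval's identity. The moment bounds follow from $\E|P_{k,0}|^{2p}\le c\vartheta^k$ and Minkowski's inequality.
\end{proof}

Condition \ref{gen} is assumed from here to the end of Section \ref{sec-phases}.

\begin{lemma}\label{tail}
There are finite symmetric measures $\nu_+$ and $\nu_-=\nu$ on the unit sphere, not both zero, such that
\begin{equation}\label{rv}
\lim_{y\to\infty}y^\alpha\E f(X_0/y)=\int f\,d\mu:=\sum_\pm\int\!\!\int_0^\infty f(\pm rvv^\top)\,\alpha r^{-\alpha-1}dr\,\nu_\pm(dv)
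\end{equation}
for every bounded $\mu$-a.e.\ continuous $f$ that vanishes near $0$. Also $\int\E f(M_0^\top XM_0)\,\mu(dX)=\int f\,d\mu$ for $f\ge0$.
\end{lemma}
\begin{proof}
We use \cite[Theorem C]{GL}, which concerns i.i.d.\ invertible affine maps $X\mapsto\mathcal LX+\mathcal C$ of a Euclidean space. Its assumptions are as follows.
\begin{enumerate}[(a)]
\item The semigroup generated by the support of $\mathcal L$ is strongly irreducible and contains a proximal element. In dimension one it is non-arithmetic.
\item The affine maps have no common fixed point.
\item The top Lyapunov exponent is negative and $\lim_k(\E\|\mathcal L_1\cdots\mathcal L_k\|^\alpha)^{1/k}=1$.
\item For some $\delta>0$, the variables $\|\mathcal L\|^{\alpha+\delta}$, $|\mathcal C|^{\alpha+\delta}$ and $\|\mathcal L\|^\alpha\|\mathcal L^{-1}\|^\delta$ are integrable.
\end{enumerate}
The conclusion is that the limit in \eqref{rv} exists for the stationary law, with a nonzero $\alpha$-homogeneous measure $\mu$. This measure is invariant under the random map $\mathcal L$, and it is carried by the unique minimal closed invariant set of lines.

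We apply this to $X\mapsto M_0^\top XM_0+G$ on symmetric matrices. A common fixed point would satisfy $C^\top XC=0$, whence $X=0$ and $G=0$. This gives (b). Item (c) follows from $h(1)<1=h(\alpha)$. Item (d) holds because $\det M_0$ is a nonzero polynomial in a variable with bounded density, and so has a negative moment.

For (a), consider the Zariski closure in $GL_n(\mathbb C)$ of the semigroup generated by the invertible values of $M_0$. It is a group containing every invertible $A+sC$. So it contains $A$ and $I+sB$ for small $s$, where $B=A^{-1}C$. Its Lie algebra contains $B(I+sB)^{-1}$, hence $B,B^2,\dots$, hence all matrices that are diagonal in an eigenbasis of $B$. It also contains $B'=ABA^{-1}=CA^{-1}$, and therefore every matrix unit $E_{jl}$ with $B'_{jl}\ne0$ in that basis. By Condition \ref{gen} these pairs $(j,l)$ form a strongly connected graph, so commutators give all matrix units. Thus the semigroup is Zariski dense. The action of $GL_n(\mathbb R)$ on symmetric matrices is strongly irreducible and proximal, and this passes to Zariski dense semigroups; see \cite[Section 1]{GL}. For $n=1$ the density gives non-arithmeticity.

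Finally, the lines $\mathbb Rvv^\top$ form a closed invariant set, which must contain the minimal one.
\end{proof}

For $G=I$ the lemma shows that $S_t=\sum_{j\ge t}|P_{j,t}|^2$ satisfies $\PP(S_0>y)\sim c_0y^{-\alpha}$ with $c_0>0$. Let $X$ be the series in \eqref{X} or any of its partial sums. Then $|X|\le|G|S_t$, so for $y\ge1$ and $p>\alpha$,
\begin{equation}\label{mom}
\PP(|X|>y)\le cy^{-\alpha},\qquad \E|X|\ind_{|X|>y}\le cy^{1-\alpha},\qquad \E|X|^p\ind_{|X|\le y}\le cy^{p-\alpha}.
\end{equation}
For $s\le t$ we have
\begin{equation}\label{split}
X_s=P_{t,s}^\top X_tP_{t,s}+X_{s,t},
\end{equation}
where $X_{s,t}$ is such a partial sum and $(P_{t,s},X_{s,t})$ is independent of $X_t$. If $|X_s|>y$, one of the two terms has norm above $y/2$. Markov's inequality for the first term and \eqref{mom} give
\begin{equation}\label{pair}
\PP(|X_s|>y,\ |X_t|>y)\le c\big(\vartheta^{t-s}y^{-\alpha}+y^{-2\alpha}\big).
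\end{equation}

\begin{lemma}\label{pos}
Condition \ref{neg} holds if and only if $\nu\ne0$. In that case the support of $\nu$ spans $\mathbb R^n$.
\end{lemma}
\begin{proof}
By the invariance of $\mu$, the span of the support of $\nu$ is invariant under $A^\top$ and $C^\top$. So it is $\mathbb R^n$ unless $\nu=0$. If $x^\top X_0x\ge0$ a.s.\ for some $x\ne0$, then $\nu$ is carried by $x^\perp$, and hence $\nu=0$.

Now let Condition \ref{neg} hold. By compactness, $\inf_{|x|=1}\PP(x^\top X_0x<-L)>0$ for some $L>0$. The least singular value of $M_1$ is unbounded, so by \eqref{X} the same holds for every $L$. Let $k$ be the first time at which $\sum_{j=0}^k|P_{j,0}|^2>y$, and let $\Omega_y=\{k<\infty,\ |P_{k,0}|^2>\delta y\}$. Since $S_0\le y+|P_{k,0}|^2S_k$ when $k<\infty$,
\[
\PP(S_0>2y)\le\PP(\Omega_y)+\PP(S_0>y)\,\PP(S_0>1/\delta).
\]
For a small fixed $\delta$ and large $y$ this gives $\PP(\Omega_y)\ge cy^{-\alpha}$. On $\Omega_y$ choose a coordinate vector $x$ with $|P_{k,0}x|^2>\delta y/n$. Then
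\[
x^\top X_0x\le|G|y+(P_{k,0}x)^\top X_k(P_{k,0}x).
\]
Given $M_1,\dots,M_k$, the right side is below $-y$ with probability bounded away from zero. Thus $\PP(\lambda_{\min}(X_0)<-y)\ge cy^{-\alpha}$, and $\nu\ne0$.
\end{proof}

Let $N,T\to\infty$, put $y=(NT)^{1/\alpha}$, and fix $\eps\in(0,1)$. Call $t\in[0,T)$ a \emph{large time} of path $i$ if $|X^i_t|>\eps y$. Let $B^i$ have the rows $K^i_t$ at the large times and zero rows elsewhere. By \eqref{W}, \eqref{mom}, \eqref{pair} and union bounds, the following hold.
\begin{enumerate}[(S1)]
\item The total number of large times and $y^{-1}\sum_i\|B^i\|_1$ have bounded expectations.
\item The probability that some path has two large times more than $k$ apart is at most $c_\eps(\vartheta^k+1/N)$.
\item If $L=o(T)$, the probability that a large time lies within $L$ of $0$, of $T$, or of a large time of another path tends to zero.
\end{enumerate}
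Put $w_s=b^\top P_{0,s}^\top v=b^\top p_{-s}$ for $s\le0$ and $w_s=0$ for $s>0$. Let $w'$ be $w$ with $w_0$ replaced by zero.

\begin{lemma}\label{cluster}
Let $\beta\ge0$ be a functional on $\{D:\|D\|_1<\infty\}$ that is Lipschitz, positively homogeneous, invariant under time shifts, and zero on positive semidefinite matrices. Then
\[
\Lambda_\beta=\int\E\big(\beta(-ww^\top)^\alpha-\beta(-w'w'^\top)^\alpha\big)\,\nu(dv)
\]
converges absolutely, and for every $\kappa>0$,
\[
\lim_{\eps\to0}\limsup_{N,T\to\infty}\Big|\PP\Big(\max_i\beta(B^i)\le\kappa y\Big)-\exp(-\Lambda_\beta\kappa^{-\alpha})\Big|=0 .
\]
In particular, $\beta\le c\beta'$ implies $\Lambda_\beta\le c^\alpha\Lambda_{\beta'}$.
\end{lemma}
\begin{proof}
Let $\psi=\varphi\circ\beta$, where $\varphi:[0,\infty)\to[0,1]$ is Lipschitz and vanishes near $0$. Let $B[s,t]$ have the rows $K_j\ind_{|X_j|>\eps y}$ for $s\le j\le t$ and zero rows elsewhere. Adding the rows one at a time and using stationarity, we get
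\[
N\,\E\psi(B^1/y)=\frac1T\sum_{t=0}^{T-1}y^\alpha\,\E\big(\psi(B[-t,0]/y)-\psi(B[-t,-1]/y)\big).
\]
The difference vanishes unless $|X_0|>\eps y$. By \eqref{pair}, replacing every $t$ by a fixed $k$ changes the right side by at most $c_\eps(\vartheta^k+1/N+k/T)$.

Given $(M_s)_{s\le0}$, formula \eqref{split} expresses $X_j$ and $K_j$, $-k\le j\le0$, as affine functions of $X_0$. Their constant terms disappear after division by $y$. At $X_0=\pm rvv^\top$, the linear part of $K_j$ is row $j$ of $\pm rww^\top$. So by Lemma \ref{tail} the term with $t=k$ converges to
\begin{equation}\label{lim}
\sum_\pm\int\E\int_\eps^\infty\big(\psi(\pm rD)-\psi(\pm rD')\big)\,\alpha r^{-\alpha-1}dr\,\nu_\pm(dv).
\end{equation}
Here $D$ keeps those rows $j\in[-k,0]$ of $ww^\top$ for which $r|P_{0,j}^\top v|^2>\eps$, and $D'$ is $D$ without row $0$. The discontinuities are harmless, since for given $v$ and $(M_s)$ they occur at finitely many $r$.

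We have $\|ww^\top\|_1\le cW_0^2$, while row $0$ has norm at most $cW_0$, because $|w_0|\le|b|$. Hence the difference in \eqref{lim} is bounded by $crW_0\ind_{rW_0^2>1/c}$, uniformly in $k$, $\eps$ and $v$. The integral of this bound against $r^{-\alpha-1}dr$ over $(0,\infty)$ is $cW_0^{2\alpha-1}$, which has finite expectation. Let $k\to\infty$ and then $\eps\to0$. By dominated convergence and homogeneity, \eqref{lim} tends to
\[
\Lambda_\beta\int_0^\infty\varphi(r)\,\alpha r^{-\alpha-1}dr,
\]
and $\Lambda_\beta$ converges absolutely. Now approximate the indicator of $(\kappa,\infty)$ from both sides. It follows that $N\PP(\beta(B^1)>\kappa y)$ tends to $\Lambda_\beta\kappa^{-\alpha}$ in the same iterated sense. The paths are independent, and the lemma follows.
\end{proof}

We can now prove the theorem. For $\lambda<\lambda_0$ put
\[
\beta_\lambda(D)=\sup_{0\ne u\in\ell^2(\mathbb Z)}\frac{-(u,Du)}{(u,(R-\lambda)u)} .
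\]
This is nonnegative because $D$ is compact, and it satisfies the other assumptions of Lemma \ref{cluster} by \eqref{schur}. Since $\beta_\lambda(-ww^\top)=(w,(R-\lambda)^{-1}w)=J_0$, and likewise for $w'$, we have $\Lambda_{\beta_\lambda}=\Lambda(\lambda)$.

The functional $\beta_{\lambda\pm\delta}$ is within a factor $1+O(\delta)$ of $\beta_\lambda$, so $\Lambda$ is continuous. Comparison with the functional that has $\|u\|^2$ in the denominator gives
\[
\Lambda(\lambda)\ge c\int\E\big(\|w\|^{2\alpha}-\|w'\|^{2\alpha}\big)\nu(dv)\ge c\int|b^\top v|^{2\alpha}\nu(dv).
\]
Together with Lemma \ref{pos}, this proves ii).

In i) we have $y/N\to\tau^{1/\alpha}$. We first dispose of the rows $Y^i_t=K^i_t\ind_{|X^i_t|\le\eps y}$. Choose $q<\min(\alpha,2)$ and $p\in(\max(\alpha,2),2\alpha)$ so close to their upper limits that $(q-1)p/2>\alpha-1$. By \eqref{W} and \eqref{mom},
\[
\E|Y_t|_*^p\le c(\eps y)^{p-\alpha},\qquad \E|Y_t|_*^2\le cy^{2-q},\qquad |\E Y_t-R_t|_*\to0 .
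\]
Therefore \eqref{ros} gives, for $\delta>0$ and large $N$,
\[
\PP\Big(\max_{0\le t<T}\Big|\frac1N\sum_iY^i_t-R_t\Big|_*>\frac\delta4\Big)
\le c_\delta T\big(\eps^{p-\alpha}N^{1-\alpha}+N^{-(q-1)p/2}\big)\le c_\delta\eps^{p-\alpha}+o(1).
\]
Outside this event, by \eqref{schur},
\begin{equation}\label{near}
\Big\|\bar K-R-\frac1N\sum_iB^i\Big\|\le\delta\quad\text{as forms on }\U_T .
\end{equation}

Next we show that the paths act separately. For fixed $\eps$, in probability,
\begin{equation}\label{dec}
\Big(\sup_{0\ne u\in\U_T}\frac{-\sum_i(u,B^iu)}{N(u,(R-\lambda)u)}\Big)_+-\frac1N\max_i\beta_\lambda(B^i)\to0 .
\end{equation}
To see this, approximate $(R-\lambda)^{-1/2}$ in norm by a symmetric banded block Toeplitz matrix $Q$. Cut every row of $B^i$ after $k$ entries, obtaining $\hat B^i$ with $\|B^i-\hat B^i\|\le c\|B^i\|_1/k$. By (S2) and (S3), with probability tending to one, the matrices $Q\hat B^iQ$ live on disjoint intervals far from the ends of $[0,T)$. The top of the spectrum of $-\sum_iQ\hat B^iQ$ is then the maximum of those of its terms. If positive, it is attained at a vector $f$ with $Qf\in\U_T$. By (S1), the errors of both approximations, divided by $N$, can be made arbitrarily small in probability. This gives both inequalities in \eqref{dec}.

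The form $R-\lambda+N^{-1}\sum_iB^i$ is positive definite on $\U_T$ exactly when the supremum in \eqref{dec} is less than $1$. By Lemma \ref{cluster}, the probability of this tends to $e^{-\tau\Lambda(\lambda)}$ as $N\to\infty$ and then $\eps\to0$. Apply this at $\lambda\pm\delta$, use \eqref{near}, and let $\delta\to0$. We obtain i). The last assertion follows from $\{T_N>T\}=\{\lambda_{N,T}>0\}$. Theorem \ref{main} is proved. \qed

\subsection{Proof of Theorem \ref{phases}}\label{sec-phases}
Put
\[
\rho_1=1/T,\qquad \rho_2=(\log N/N)^{1/3},\qquad \rho_3=y/N,\qquad \rho=\max_j\rho_j,\qquad \ell=\lceil1/\rho\rceil .
\]
In cases i), ii), iii) the maximum is $\rho_1$, $\rho_2$, $\rho_3$ respectively. It exceeds the other two by a positive power of $N$, and it tends to zero. Since $\rho_1\rho_3^\alpha=N^{1-\alpha}$, there is $\eta_0>0$ with
\begin{equation}\label{scale}
(N\rho)^{1-\alpha}=\rho^2(\rho_1/\rho)(\rho_3/\rho)^\alpha\le N^{-\eta_0}\rho^2 .
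\end{equation}
Let $(\nabla u)_t=u_{t+1}-u_t$ and $\mathcal E(u)=(u,(R-\lambda_0)u)$. The function $(\Pi(e^{i\omega})-\lambda_0)/|1-e^{i\omega}|^2$ is continuous, positive, and equal to $d$ at $\omega=0$. So $\mathcal E(u)$ is comparable to $\|\nabla u\|^2$. We call a random quadratic form \emph{negligible} if its modulus is at most $o(1)(\|\nabla u\|^2+\rho^2\|u\|^2)$ for all $u$. Here and below, $o(\cdot)$ for random quantities is meant in probability.

\begin{lemma}\label{parts}
Let $\mathfrak s(D_t)=D_{t,t}+2\sum_{j\ge1}D_{t,t-j}$. Then
\begin{equation}\label{diag}
\Big|(u,Du)-\sum_t\mathfrak s(D_t)u_t^2\Big|\le c\sup_t|D_t|_*\,\|u\|\,\|\nabla u\| .
\end{equation}
If $|\sum_{t\in I}V_t|\le\delta$ for all intervals $I$ of length at most $\ell$, then
\begin{equation}\label{abel}
\Big|\sum_tV_tu_t^2\Big|\le\delta\big(\ell^{-1}\|u\|^2+4\|u\|\,\|\nabla u\|\big).
\end{equation}
The same bound, with $\phi,\phi'$ in place of $u,\nabla u$, holds for $\int\phi^2dU:=-\int U(\phi^2)'$, if $\phi\in H^1(\mathbb R)$ has compact support and $U$ oscillates by at most $\delta$ on intervals of length $\ell$.
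\end{lemma}
\begin{proof}
The difference in \eqref{diag} is $2\sum_tu_t\sum_jD_{t,t-j}(u_{t-j}-u_t)$. Apply the Cauchy--Schwarz inequality in $j$ and in $t$, and use $\sum_t|u_{t-j}-u_t|^2\le j^2\|\nabla u\|^2$.

For \eqref{abel}, sum by parts on consecutive intervals of length $\ell$. On each of them, bound the end value of $u^2$ by its mean plus its variation. The total variation of $u^2$ is at most $2\|u\|\|\nabla u\|$. The continuous version is proved in the same way.
\end{proof}

\paragraph{Truncation.}
Fix a sufficiently small $\eta>0$, and put $y_1=N^{1-3\eta}\rho$, $y_2=N^{1-\eta}\rho$ and $k=\lceil\log^2N\rceil$. Let $X^\circ_t$ be the sum of the terms $j\le t+k$ in \eqref{X}. Let $K^\circ_t$ be the row $K_t$ with $X^\circ_t$ in place of $X_t$ and with the entries $j>k$ deleted. It satisfies \eqref{W} with $X^\circ_t$. Both approximation errors are $O(\vartheta^k)$ in $L^p$ for $1\le p<\alpha$, which is smaller than every power of $1/N$. For $0\le t<T$ put
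\[
Y_t=K^\circ_t\,\ind\{|X^\circ_t|\le2y_1,\ |K^\circ_t|_*\le y_2\},\qquad
\Delta_t=\frac1N\sum_i(Y^i_t-\E Y_t),\qquad V_t=\mathfrak s(\Delta_t),
\]
and set $\Delta_t=0$, $V_t=0$ for other $t$. The row $Y_t$ depends only on $M_{t-k+1},\dots,M_{t+k}$.

Use \eqref{W} and \eqref{mom} with $p=7\alpha/4$. The probability that $|X^{\circ i}_t|\le2y_1$ and $|K^{\circ i}_t|_*>y_2$ for some $(i,t)$ is at most $cNTy_1^{p-\alpha}y_2^{-p}\le cN^{-\eta\alpha/2}$. In the same way $\E|K_t-Y_t|_*\le cy_1^{1-\alpha}$, which is $o(\rho^2)$ by \eqref{scale}. Hence, uniformly in $0\le t<T$,
\begin{equation}\label{rows}
\bar K_t-R_t=\Delta_t+\frac1N\sum_iK^i_t\,\ind\{|X^{\circ i}_t|>2y_1\}+o(\rho^2).
\end{equation}
In cases i) and ii) we have $y/y_1\to0$, so the middle term is absent with probability tending to one.

By \eqref{W} and \eqref{mom}, $\E|Y_t|_*^2\le c(1+(N\rho)^{2-\alpha})\log N$. So for a set $I$ of times, \eqref{scale} gives
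\[
\frac{N|I|\,\E|Y_t|_*^2}{(N\rho)^2}\le c\,|I|\rho\,\Big(\frac1{N\rho^3}+N^{-\eta_0}\Big)\log N .
\]
This is bounded by a negative power of $N$ if $|I|\le\ell$ in cases i) and iii), and if $|I|\le N^{-\eta/2}\ell$ in case ii). For such $I$, split the sum below into residue classes modulo $2k$. Apply \eqref{ros} to each class with a large exponent, using $|Y_t|_*\le y_2$. We obtain, uniformly in $I$,
\begin{equation}\label{win}
\PP\Big(\Big|\sum_{t\in I}\Delta_t\Big|_*>\frac\rho{\log N}\Big)=O(N^{-q})\quad\text{for every }q .
\end{equation}
In particular $\max_t|\Delta_t|_*=o(\rho)$. By Lemma \ref{parts}, $(u,\Delta u)-\sum_tV_tu_t^2$ is negligible in all cases, and $\Delta$ itself is negligible in cases i) and iii).

\paragraph{Case i).}
On $\U_T$ we have $\rho\|u\|\le\|\nabla u\|$. Thus $(u,(\bar K-\lambda_0)u)=(1+o(1))\mathcal E(u)$ uniformly. By the theorem of Kac, Murdock and Szeg\H{o} \cite{KMS}, the least eigenvalue of the $T\times T$ Toeplitz matrix of a smooth nonnegative symbol with a single zero, of the form $d\omega^2$, is asymptotic to $\pi^2d/T^2$. This proves i).

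\paragraph{Case ii).}
Here $\alpha>2$. Put $f_t=\mathfrak s(K_t)$. Lemma \ref{hess} and \eqref{X} give
\[
f_t=F(\bar x_t,1)+\bar x_{t+1}^\top X_t\bar x_{t+1}-\bar x_t^\top X_{t-1}\bar x_t ,
\]
and all terms are in $L^2$ by independence. The approximation by $K^\circ_t$, used with an arbitrary $k$, shows that the covariances of $f$ decay exponentially. So $\sigma^2$ exists and equals $\sum_j\mathbf{Cov}(f_0,f_j)$.

To see that $\sigma>0$, let $\Psi(x)=x^\top Hx+2x^\top(I-A^\top)^{-1}(A^\top Hb+\gamma)$. Then $F(x,1)+\E\Psi(M_0x+b)-\Psi(x)$ is constant, and so $\sigma^2=\E\,\mathbf{Var}(\Psi(\bar x_1)\mid\bar x_0)$. Given $\bar x_0$, the variable $\Psi(\bar x_1)$ is a quadratic polynomial in $\xi_1$ with leading coefficient $\bar x_0^\top C^\top HC\bar x_0$. If $\sigma=0$, this coefficient vanishes a.s. The theorem quoted in Lemma \ref{tail} also applies to $x\mapsto M_0x+b$, with index $2\alpha$. The support of its tail measure is a nontrivial invariant cone on which $x^\top C^\top HCx=0$. Zariski density gives $H=0$ and then $G=0$, a contradiction.

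We now couple $V$ with white noise. Cut $[0,T)$ into blocks of length $L=\lfloor N^{-\eta}\ell\rfloor$. Let $Z_j$ be $\sqrt{N/L}$ times the sum of $V_t$ over the $j$-th full block without its last $2k$ points. The $Z_j$ are i.i.d.\ and centered. The $L^2$ distance between $\mathfrak s(Y_t)$ and $f_t$ is bounded by a negative power of $N$, since moments of order above $2$ are bounded. So the two covariance sequences differ by $o(1)$ in $\ell^1$, and $\E Z_j^2\to\sigma^2$.

Cut a block further into pieces of length $2k$. For one path, the centered sum of $\mathfrak s(Y_t)$ over a piece has variance $O(k)$ and is bounded by $cky_2=o(\sqrt{NL})$. Apply \eqref{ros} separately to the even and the odd pieces. It shows that every moment of $Z_j$ is bounded in $N$, and that the contribution of one path to $Z_j$ has fourth moment $o(1/N)$. By Lyapunov's theorem $Z_j$ is asymptotically normal. On an enlarged probability space we can therefore write $Z_j=\sigma\chi_j+Z'_j$, where the pairs $(\chi_j,Z'_j)$ are i.i.d., $\chi_j$ is standard normal, and $\E Z_j'^2\to0$. Let $\mathcal B$ be a Brownian motion with increments $\sqrt L\chi_j$ over the blocks.

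An interval of length at most $\ell$ contains at most $J=\ell/L\sim N^\eta$ full blocks. The Fuk--Nagaev inequality \cite{Nag} gives, for the sum over these blocks and every $p>2$,
\[
\PP\Big(\Big|\sum Z'_j\Big|>\delta\sqrt{J\log N}\Big)\le2\exp\Big(-\frac{c_p\delta^2\log N}{\E Z_1'^2}\Big)+c_{p,\delta}J^{1-p/2}.
\]
So this probability is smaller than every power of $1/N$. Note that $\sqrt{L/N}\sqrt{J\log N}\sim\rho$. The remaining points of the interval number at most $2L+2kJ\le N^{-\eta/2}\ell$, and \eqref{win} covers them. The oscillations of $N^{-1/2}\mathcal B$ over length $L$ are $o(\rho)$, uniformly on $[-L,T+L]$. Hence $\sum_{t\le x}V_t-\sigma N^{-1/2}\mathcal B(x)$ oscillates by $o(\rho)$, uniformly over subintervals of $[-L,T+L]$ of length $\ell$. By Lemma \ref{parts}, for all $\phi\in H^1_0(-L,T+L)$,
\begin{equation}\label{white}
\Big|\sum_tV_t\phi(t)^2-\frac\sigma{\sqrt N}\int\phi^2d\mathcal B\Big|\le o(1)\big(\|\phi'\|^2+\rho^2\|\phi\|^2\big).
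\end{equation}

McKean's theorem \cite{McK} (see also \cite{DL}) implies that the infimum of $\|\phi'\|^2+\int\phi^2d\mathcal B$ over $\phi\in H^1_0(0,x)$, $\|\phi\|=1$, divided by $(\frac38\log x)^{2/3}$, tends to $-1$ in probability as $x\to\infty$. Rescale length by $(d'\sqrt N/\sigma)^{2/3}$, where $d'>0$. On an interval of length $T+O(1)$, the least eigenvalue of
\[
\mathcal H_{d'}(\phi)=d'\|\phi'\|^2+\sigma N^{-1/2}\int\phi^2d\mathcal B
\]
is then $-(\kappa(d')+o(1))\rho^2$, where $\kappa(d')=d'^{-1/3}((3\theta-1)\sigma^2/8)^{2/3}$.

Fix a small $\delta>0$. The multiplier of a long moving average is bounded by $1$ and is small away from $\omega=0$. So there is a moving average $\mathcal M$ of fixed length with
\[
d\|\nabla\mathcal Mu\|^2\le(1+\delta)\mathcal E(u),\qquad \mathcal E(\mathcal Mu)\le(1+\delta)d\|\nabla u\|^2 .
\]
The form $\sum_tV_t(u_t^2-(\mathcal Mu)_t^2)$ is negligible, because $\max|V_t|=o(\rho)$ and $\|u-\mathcal Mu\|\le c\|\nabla u\|$.

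Given $u\in\U_T$, let $\phi$ be the linear interpolation of $\mathcal Mu$. Then $\|\phi\|\le\|u\|$ and $\|\phi'\|=\|\nabla\mathcal Mu\|$. By \eqref{rows} and \eqref{white},
\[
(u,(\bar K-\lambda_0)u)\ge\mathcal H_{(1-2\delta)d}(\phi)-o(\rho^2)\|u\|^2\ge-\big(\kappa((1-2\delta)d)+o(1)\big)\rho^2\|u\|^2 .
\]
Conversely, let $\phi$ be the ground state of $\mathcal H_{(1+2\delta)d}$ on $[c,T-c]$, with $c$ so large that $u=\mathcal M(\phi|_{\mathbb Z})\in\U_T$. Then $\|\nabla(\phi|_{\mathbb Z})\|\le\|\phi'\|$ and $\|u\|^2\le\|\phi\|^2+2\|\phi\|\|\phi'\|$. For fixed $\kappa>0$ we get
\[
(u,(\bar K-\lambda_0+\kappa\rho^2)u)\le\mathcal H_{(1+2\delta)d}(\phi)+(\kappa+o(1))\rho^2\|\phi\|^2 .
\]
This is negative with probability tending to one if $\kappa<\kappa((1+2\delta)d)$. Letting $\delta\to0$ proves ii).

\paragraph{Case iii).}
Now $y_1=N^{-3\eta}y$. With probability tending to one, the middle term of \eqref{rows} consists of $N^{-1}\sum_iB^i$ and of some rows at \emph{medium times}, those with $y_1<|X^i_t|\le\eps y$. We first show that the latter are unimportant. Let $\zeta_t=|K_t|_*$ at medium times and $\zeta_t=0$ otherwise.

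Outside an event of probability at most $cNT^2y_1^{-2\alpha}=cN^{6\alpha\eta-1}$, the inequality $|X_t|>y_1$ forces $|X_{s,t}|\le y_1/2$, for all paths and all $0\le s\le t<T$. By \eqref{split}, medium times $s\le t$ then satisfy $|X_s|\le2|P_{t,s}|^2|X_t|$. With $p=\alpha+1/4$ and $\Xi_t=\sum_{s\le t}W_s|P_{t,s}|^2$ we obtain
\[
\Big(\sum_t\zeta_t\Big)^p\le p\sum_t\zeta_t\Big(\sum_{s\le t}\zeta_s\Big)^{p-1}\le c\sum_{t=0}^{T-1}|X_t|^p\ind_{|X_t|\le\eps y}\,W_t\,\Xi_t^{p-1}.
\]
Since $W_s$ is independent of $P_{t,s}$, the variable $\Xi_t$ has all moments of order below $\alpha$. As $\frac1{2\alpha}+\frac{p-1}\alpha<1$, H\"older's inequality shows that $W_t\Xi_t^{p-1}$ is integrable. It is also independent of $X_t$. So by \eqref{mom}, $\max_i\sum_t\zeta^i_t\le\delta y$ with probability at least $1-c_\delta\eps^{1/4}-o(1)$.

Two different paths have medium times within distance $\ell$ with probability at most $cN^2T\ell y_1^{-2\alpha}=cN^{6\alpha\eta}\ell/T\to0$. Outside these events, Lemma \ref{parts} bounds the contribution of the medium rows by $c\delta(\|\nabla u\|^2+\rho^2\|u\|^2)$.

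For each path that has a large time, choose one, $t_i$, and put $\upsilon_i=N^{-1}\sum_{t,s}B^i_{t,s}$. We have
\[
|u_tu_s-u_{t_i}^2|\le\big(|t-t_i|^{1/2}+|s-t_i|^{1/2}\big)\|u\|_\infty\|\nabla u\|,\qquad \|u\|_\infty^2\le2\|u\|\|\nabla u\| .
\]
By (S1) and (S2), $N^{-1}\sum_i(u,B^iu)-\sum_i\upsilon_iu_{t_i}^2$ is bounded in modulus by a tight multiple of $\rho\|u\|^{1/2}\|\nabla u\|^{3/2}$, and so is negligible. Put $\mathcal E_\kappa(u)=\mathcal E(u)+\kappa\rho^2\|u\|^2$. With probability at least $1-c_\delta\eps^{1/4}-o(1)$, uniformly on $\U_T$,
\begin{equation}\label{wells}
(u,(\bar K-\lambda_0+\kappa\rho^2)u)=(1+O(\delta))\,\mathcal E_\kappa(u)+\sum_i\upsilon_iu_{t_i}^2 .
\end{equation}

Substitute $\omega=\rho x$ in the Fourier integral for the inverse matrix. Dominated convergence gives, uniformly in $t$ and $s$,
\[
\rho\,\big((R-\lambda_0+\kappa\rho^2)^{-1}\big)_{t,s}=\frac{\exp(-\rho|t-s|\sqrt{\kappa/d})}{2\sqrt{d\kappa}}+o(1).
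\]
The number of points $t_i$ is tight. By (S3), their distances from each other and from the ends are much larger than $1/\rho$. So the submatrix of the inverse at these points is asymptotically scalar, and
\[
\mathcal E_\kappa(u)\ge(2\sqrt{d\kappa}-o(1))\,\rho\sum_iu_{t_i}^2 .
\]
This constant is sharp on $\U_T$ for each single $i$. Indeed, take $u_t=\phi(\rho(t-t_i))$ with $\phi\in C_c^\infty$ and $\phi(0)=1$. Then $\mathcal E_\kappa(u)\sim\rho\int(d\phi'^2+\kappa\phi^2)$, and the infimum of the integral is $2\sqrt{d\kappa}$.

Thus, up to a factor $1+O(\delta)$ in the threshold, the form \eqref{wells} is positive definite exactly when
\[
\max_i\beta_*(B^i)<2\sqrt{d\kappa}\,y,\qquad\text{where }\beta_*(D)=\Big(-\sum_{t,s}D_{t,s}\Big)_+ .
\]
Since $\sum_sw_s=v^\top\bar x_1$, we have $\Lambda_{\beta_*}=\Lambda_*$. Apply Lemma \ref{cluster} and then let $\delta\to0$. This gives the limit in iii).

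It remains to show that $\Lambda_*>0$. The function
\[
e(x)=\int|v^\top x|^{2\alpha}\nu(dv)=\mu\{X:x^\top Xx<-1\}
\]
satisfies $\E e(M_0x)=e(x)$ by Lemma \ref{tail}, and is comparable to $|x|^{2\alpha}$ by Lemma \ref{pos}. Let $x^{(l)}=\sum_{-l<s\le0}P_{0,s}b$. By dominated convergence,
\[
\E e(x^{(l+1)})-\E e(x^{(l)})=\E\big(e(x^{(l+1)})-e(x^{(l+1)}-b)\big)\to\Lambda_* .
\]
Reveal $M_0,M_{-1},\dots$ in turn. The martingale differences of $x^{(l)}$ are
\[
\xi_{1-j}P_{0,-j}C(I+A+\dots+A^{l-j-2})b,\qquad 0\le j\le l-2 .
\]
By the two properties of $e$, their moments of order $2\alpha$ are bounded away from zero. Since $2\alpha>2$, Burkholder's inequality gives $\E e(x^{(l)})\ge c(l-1)$. Hence $\Lambda_*>0$, and Theorem \ref{phases} is proved. \qed

\begin{remark}
A minimum at $z=-1$ is reduced to the case above by multiplying $x_t$ and $u_t$ by $(-1)^t$. Theorem \ref{phases} does not cover several inputs or a minimum at a non-real $z$. Theorem \ref{main} has neither restriction.
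\end{remark}

\subsection{Numerical Algorithm}
The breakdown occurs because each of the $T$ rows gives a new chance of a large value. The functional $\Phi$ depends only on the law of each separate $x_t$, so the classical backward iteration of random maps \cite{DF} can be used to make all rows equal. For each of the $N$ simulated paths:
\begin{enumerate}
\item Compute $Q_0=I$ and $Q_{j+1}=Q_jM_j$, multiplying on the right.
\item Replace the solution of \eqref{sys} by $\tilde x_t=Q_ta+\sum_{j=0}^{t-1}Q_jb\,u_{t-1-j}$.
\end{enumerate}
Then minimize $\tilde\Phi_N(u)=N^{-1}\sum_i\sum_{t\ge0}F(\tilde x^i_t,u_t)$. The following comparison does not need Conditions \ref{gen} and \ref{neg}.

\begin{theorem}
Let $\lambda_0>0$, $p>1$ and $h(p)<1$. There is a constant $c$ such that, for all $N$ and $T$:
\begin{enumerate}[i)]
\item $\Phi_N$ has a unique minimizer on $\U_T$ with probability at least $1-cTN^{1-p}$;
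\item $\E\tilde\Phi_N=\Phi$, and $\tilde\Phi_N$ has a unique minimizer on the whole of $\U$ with probability at least $1-cN^{1-p}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Y^i$ be i.i.d.\ rows with $\E|Y|_*^p<\infty$. Truncation at $|Y|_*\le N$ changes one of the $N$ rows with probability at most $cN^{1-p}$, and changes the mean by $o(1)$. Inequality \eqref{ros} with exponent $2p$ then gives
\[
\PP\Big(\Big|\frac1N\sum_iY^i-\E Y\Big|_*>\frac{\lambda_0}8\Big)\le c\big(N^{1-p}+N^{-p(\min(p,2)-1)}\big)\le cN^{1-p}.
\]
Part i) follows from Lemma \ref{hess}, \eqref{schur} and a union bound over the $T$ rows.

Reversing the order of $M_0,\dots,M_{t-1}$ shows that $\tilde x_t$ has the law of $x_t$. So $\E\tilde\Phi_N=\Phi$. For one path, the quadratic part has the blocks
\[
\tilde K_{t,s}=\sum_{j\ge0}b^\top Q_j^\top GQ_{j+t-s}b+\gamma^\top Q_{t-s-1}b\qquad(t>s),
\]
with the last term replaced by $\Gamma$ when $t=s$. All rows coincide. Their mean is the row of $R$, and their norm is at most $c(\sum_j(1+j)^2|Q_j|)^2\in L^p$. The estimate above is therefore needed only once. With probability at least $1-cN^{1-p}$, the quadratic part of $\tilde\Phi_N$ is at least $\lambda_0\|u\|^2/2$ on $\U$. The linear part is a.s.\ bounded, so there is a unique minimizer.
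\end{proof}

\end{document}
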